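# When does the bootstrap learn against an adversary? Dirichlet-weighted leaders and the eluder dimension

Claude

*Autonomous unpublished manuscript*

*Un coup de dés jamais n'abolira le hasard.*
— Stéphane Mallarmé

## Abstract

Empirical risk minimisation learns from independent data without being told the structure of the hypothesis class. We determine when its bootstrap version does the same against an adversary. At each round, the learner draws uniform Dirichlet weights on the past losses and plays a minimiser of their weighted sum. Known regret bounds for such rules are polynomial in the number of actions or of distinct losses. We show that the relevant parameter is the eluder dimension $\mathfrak d$, which can be exponentially smaller.

For binary losses and $N$ actions, the regret after $T$ rounds is $\mathcal O(\log N\sqrt{\mathfrak dT})$, which is tight up to a factor $\log\mathfrak d$. The worst-case regret is $\Omega(\sqrt{\mathfrak dT})$ on every binary class closed under negation. For arbitrary bounded losses, the regret is $\widetilde{\mathcal O}(\mathfrak d^{3/2}\sqrt T)$, and the exponent $3/2$ cannot be lowered. Finally, on classes closed under negation, the rule is uniformly consistent exactly when the eluder dimension is finite at every scale. When this condition fails, no other reweighting of the past is uniformly consistent.

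## Outline and contributions

Following the leader is the online counterpart of empirical risk minimisation, and it may suffer linear regret. The classical remedy is to perturb the cumulative losses (Hannan, 1957; Kalai and Vempala, 2005). When actions are only accessible through an optimisation oracle, no efficient remedy exists in general (Hazan and Koren, 2016).

Positive results typically design the perturbation from knowledge of the class. They use a separating set of examples (Syrgkanis et al., 2016), synthetic losses (Dudík et al., 2020) or linear terms in a given parametrisation (Suggala and Netrapalli, 2020). Assos et al. (2023) dispense with such knowledge by aggregating many oracle answers, at a cost exponential in the Littlestone dimension. Hazan et al. (2016) asked whether an online learner can exploit structure implicitly, as empirical risk minimisation does. Their results and those of Koren and Livni (2017) address linear structure.

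Resampling the past is the most direct candidate, since it needs no design, no tuning and one oracle call per round. Gilliland and Jung (2006) analysed it for matching pennies. Li and Tewari (2018) proved an $\mathcal O(N^2\sqrt{T\log\log T})$ regret bound for Bernoulli subsampling with $N$ actions, and asked about sharper bounds and other sampling schemes. For Dirichlet weights and $S$ distinct outcomes, Dewasurendra (2026) obtained $\mathcal O(\sqrt{ST})$. These bounds are vacuous when actions and losses are both numerous, which is when an oracle is useful. They leave open which classes can be learnt by resampling, and at what rate.

We answer both questions for Dirichlet weights. After introducing the rule (Section 1) and our tools (Section 2), we prove upper bounds for bounded and for binary losses (Section 3). We give the lower bounds in Section 4 and characterise consistency in Section 5.

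## 1 Following a Dirichlet-weighted leader

**Setting.** Let $\mathcal A$ be a nonempty set of actions and $\mathcal L$ a class of losses $\ell\colon\mathcal A\to[-1,1]$. The class is *binary* if its losses take values in $\{\pm1\}$, and *symmetric* if $\mathcal L=-\mathcal L$. Classification, with $\ell_{x,y}(a)=-y\,a(x)$, has both properties. At round $t$, the learner plays $A_t$ and then observes $\ell_t\in\mathcal L$. The regret on a fixed sequence is
$$\mathcal R_T=\sum_{t=1}^T\mathbb E[\ell_t(A_t)]-\inf_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a).$$

**Definition 1.1** (Reweighting rule). *An oracle maps losses $\ell_1,\dots,\ell_{t-1}$ and a probability vector $w$, measurably, to an action minimising $\sum_{s<t}w_s\ell_s$ up to $t^{-3}$. It is exact if it returns a minimiser. Its answer at $t=1$ is arbitrary. A reweighting rule chooses $w$, possibly at random, and plays the answer of the oracle.*

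> **Algorithm 1** Dirichlet leader
>
> **for** $t=1,2,\dots$ **do**
> 1. Draw fresh weights $W\sim\mathrm{Dir}(1,\dots,1)$ on the $t-1$ past rounds.
> 2. Play the answer $A_t$ of the oracle to $W$, and observe $\ell_t$.

These are the Bayesian bootstrap weights (Rubin, 1981). They drive exploration in stochastic bandits in Riou and Honda (2020) and in Saux (2024, Chapters 6 and 7), where they are also combined with empirical risk minimisation. We use their exponential representation (see Saux, 2024, Lemma E.1): $W$ has the law of $(Z_s/\sum_{u<t}Z_u)_{s<t}$, where the $Z_s$ are independent standard exponential variables. Since $\mathcal R_T$ depends only on the marginal laws of the $A_t$, we analyse all rounds with a single sequence $Z$.

With fresh weights, the conditional law of $A_t$ depends only on the past losses. By the Azuma–Hoeffding inequality, our upper bounds therefore hold for the realised regret against adaptive adversaries, with probability $1-\delta$, after adding $\sqrt{2T\log(1/\delta)}$.

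**Definition 1.2** (Eluder dimension; Russo and Van Roy, 2013). *A loss $\ell$ is $\varepsilon$-independent of $\ell_1,\dots,\ell_n$ if there are witnesses $a,b\in\mathcal A$ with*
$$\sum_{i=1}^n(\ell_i(a)-\ell_i(b))^2\leqslant\varepsilon^2\qquad\text{and}\qquad|\ell(a)-\ell(b)|>\varepsilon .$$
*A sequence is $\varepsilon$-independent if each term is $\varepsilon$-independent of its predecessors. The eluder dimension $\mathfrak d(\varepsilon)$ is the supremum, over $\varepsilon'\geqslant\varepsilon$, of the lengths of $\varepsilon'$-independent sequences in $\mathcal L$.*

Let $N(\rho)$ be the covering number of $\mathcal A$ at radius $\rho$ for the pseudometric $\sup_{\ell\in\mathcal L}|\ell(a)-\ell(b)|$. For a binary class, $\mathfrak d(\varepsilon)$ has a common value $\mathfrak d$ for all $\varepsilon\in(0,2)$, and $N$ denotes the number of actions that are distinct as functions on $\mathcal L$. The following relations are elementary (see also Hanneke, 2024).

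**Lemma 1.3** (Covering numbers). *For $\rho\in(0,1]$, we have $N(\rho)\leqslant(3\sqrt{\mathfrak d(\rho)}/\rho)^{\mathfrak d(\rho)}$ and $\mathfrak d(\rho)\leqslant4N(\rho/8)^2$. For a binary class, $N\leqslant2^{\mathfrak d}$.*

*Proof of Lemma 1.3.* Take a longest $\rho$-independent sequence, of length $n$. By maximality, two actions within Euclidean distance $\rho$ on these $n$ losses are within $\rho$ on every loss. Cutting $[-1,1]^n$ into cubes of side at most $\rho/\sqrt n$ gives the first bound. In the binary case, these $n$ losses determine the action.

Now consider a $\rho'$-independent sequence longer than $4N(\rho/8)^2$, with $\rho'\geqslant\rho$. Five of its witness pairs are covered by the same ordered pair of balls. The last of these pairs differs by more than $\rho'-\rho/2\geqslant\rho'/2$ on the losses of the other four, which contradicts independence. ∎

## 2 Regret decomposition and technical tools

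Define the concave function $\Psi_t(z)=\inf_a\sum_{s\leqslant t}z_s\ell_s(a)$ on $\mathbb R^t$, with $\Psi_0=0$. The *gap* of an action $b$ at round $t$ is
$$\gamma_t(b)=\sum_{s<t}Z_s\ell_s(b)-\Psi_{t-1}(Z)\geqslant0 .$$
Our starting point is a version of the usual potential decomposition for perturbed leaders (Abernethy et al., 2014).

**Lemma 2.1** (Regret decomposition). *Let $\delta_t=\sup_b\{Z_t(\ell_t(A_t)-\ell_t(b))-\gamma_t(b)\}$. Then*
$$\mathcal R_T=\sum_{t=1}^T\mathbb E[\delta_t]-\big(\Psi_T(\mathbf 1)-\mathbb E[\Psi_T(Z)]\big)\leqslant\sum_{t=1}^T\mathbb E[\delta_t].$$
*Moreover $\mathbb E[\delta_t]\leqslant2$, and $\delta_t\geqslant0$ if the oracle is exact.*

*Proof of Lemma 2.1.* We have $\delta_t=Z_t\ell_t(A_t)+\Psi_{t-1}(Z)-\Psi_t(Z)$. The variable $Z_t$ has mean one and is independent of $A_t$, so summing gives the identity. Jensen's inequality gives the upper bound. Finally, $\delta_t\leqslant2Z_t$, and taking $b=A_t$ proves the last claim. ∎

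The next lemma measures how often a new loss is already determined by the past. It is the counting argument of Russo and Van Roy (2013), with a truncation.

**Lemma 2.2** (Redundancy). *For any $\varepsilon>0$ and any loss sequence, there are $K_t\in\{0,1,\dots\}\cup\{\infty\}$ such that:*

*(i) each finite value is taken at most $\mathfrak d(\varepsilon)$ times;*

*(ii) $K_t=\infty$ if and only if $|\ell_t(a)-\ell_t(b)|\leqslant\varepsilon$ for all $a,b$;*

*(iii) if $k\leqslant K_t<\infty$, there is a set $I$ of at most $k\,\mathfrak d(\varepsilon)$ past rounds such that*
$$|\ell_t(a)-\ell_t(b)|>\varepsilon\implies\sum_{s\in I}\min\{(\ell_s(a)-\ell_s(b))^2,\varepsilon^2\}\geqslant k\varepsilon^2 .$$

*Proof of Lemma 2.2.* Start with empty buckets numbered $0,1,\dots$. Set aside the losses described in (ii). Place every other loss $\ell_t$ in the first bucket of whose contents it is $\varepsilon$-independent, and let $K_t$ be the number of that bucket. Each bucket is an $\varepsilon$-independent sequence, which gives (i).

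For (iii), let $I$ be the union of the first $k$ buckets. On each of them the squared differences sum to more than $\varepsilon^2$, so their truncations sum to at least $\varepsilon^2$. ∎

If each positive integer occurs at most $D$ times among $K_1,\dots,K_T$, then the $i$-th smallest positive term is at least $i/D$. Hence
$$\sum_{t\,:\,1\leqslant K_t<\infty}K_t^{-1/2}\leqslant2\sqrt{DT}.\tag{1}$$

We also need the sub-gamma maximal inequality (Boucheron et al., 2013, Corollary 2.6). For a set $\mathcal C$ of at most $N$ vectors with $\|c\|_2\leqslant\sigma$ and $\|c\|_\infty\leqslant\beta$,
$$\mathbb E\Big[\max_{c\in\mathcal C}\sum_s(1-Z_s)c_s\Big]\leqslant\sigma\sqrt{2\log N}+\beta\log N.\tag{2}$$

For a set of rounds $I$, let $G(I)=\mathbb E[\sup_a\sum_{s\in I}(1-Z_s)\ell_s(a)]$. Replace each action by the centre of a covering ball, at cost $\rho|I|$. Then use (2) if $\log N(\rho)\leqslant|I|$, and the trivial bound $|I|$ otherwise. This yields
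$$G(I)\leqslant\rho|I|+\tfrac52\sqrt{|I|\log N(\rho)}.\tag{3}$$

## 3 Regret guarantees for two families of losses

### Bounded losses

**Theorem 3.1** (Regret for bounded losses). *Let $\varepsilon=2^{-J}$ for an integer $J\geqslant0$, let $\rho>0$, and set $D=(J+1)\mathfrak d(\varepsilon)$. For every oracle and loss sequence, Algorithm 1 satisfies*
$$\mathcal R_T\leqslant1+2D+(\varepsilon+134D\rho)T+670\,D\sqrt{T\log N(\rho)}.$$
*In particular, for $T\geqslant2$ and $\mathfrak d=\max\{1,\mathfrak d(1/T)\}$, we have $\mathcal R_T=\mathcal O(\mathfrak d^{3/2}\sqrt T\log^{3/2}T)$.*

A redundant loss can only cause regret if two distant actions are nearly tied. In that case, a little extra noise in the weights would noticeably lower the minimum. The next lemma shows that, on average, extra noise lowers it very little. A related bound on near-ties of Gaussian processes appears in Block et al. (2022).

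**Lemma 3.2** (Effect of extra noise). *Fix a round $t$, a set $I$ of past rounds and $\theta>0$. Let $\xi_s=(\Gamma_s-\theta)\mathbb 1_{s\in I}$, where the $\Gamma_s$ are independent $\mathrm{Gamma}(\theta,1)$ variables, independent of $Z$. Define*
$$Q_\theta=\Psi_{t-1}(Z)-\mathbb E[\Psi_{t-1}(Z+\xi)\mid Z]\geqslant0 .$$

*(i) We have $\mathbb E[Q_\theta]\leqslant\theta\,G(I)$.*

*(ii) If $\sum_{s\in I}\min\{(\ell_s(a)-\ell_s(b))^2,\eta^2\}\geqslant k\eta^2$ and $\theta k\geqslant6$, then*
$$Q_\theta\geqslant\tfrac14\eta\sqrt{\theta k}-\gamma_t(a)-\gamma_t(b).$$

*Proof of Lemma 3.2.* Nonnegativity follows from concavity.

**Upper bound.** The ratio $Z_s/(Z_s+\Gamma_s)$ is independent of $Z_s+\Gamma_s$ and has mean $1/(1+\theta)$. Thus the vector $Z'_s=Z_s+\theta(Z_s-1)\mathbb 1_{s\in I}$ satisfies $\mathbb E[Z'\mid Z+\xi]=Z+\xi$. Jensen's inequality and superadditivity of the infimum give
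$$\mathbb E[\Psi_{t-1}(Z+\xi)]\geqslant\mathbb E[\Psi_{t-1}(Z')]\geqslant\mathbb E[\Psi_{t-1}(Z)]-\theta G(I).$$

**Lower bound.** Let $\Delta_s=\ell_s(a)-\ell_s(b)$ and $X=\sum_s\xi_s\Delta_s$. Restricting the infimum to $\{a,b\}$ gives
$$\Psi_{t-1}(Z+\xi)\leqslant\Psi_{t-1}(Z)+\gamma_t(a)+\gamma_t(b)+\sum_s\xi_s\ell_s(a)-X_+ .$$
Therefore $Q_\theta\geqslant\mathbb E[X_+]-\gamma_t(a)-\gamma_t(b)$.

As a function of one coefficient $\Delta_s$, the quantity $\mathbb E[X_+]$ is convex, and it is minimal at zero by Jensen's inequality. Clipping each $\Delta_s$ to $[-\eta,\eta]$ can thus only decrease it. After clipping, $X$ is centred with variance $v\geqslant\theta k\eta^2\geqslant6\eta^2$. The fourth cumulant of $\Gamma_s$ is $6\theta$, so
$$\mathbb E[X^4]\leqslant3v^2+6\eta^2v\leqslant4v^2 .$$
Hölder's inequality gives $\mathbb E|X|\geqslant v^{3/2}/\mathbb E[X^4]^{1/2}\geqslant\sqrt v/2$. We conclude with $\mathbb E[X_+]=\mathbb E|X|/2$. ∎

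*Proof of Theorem 3.1.* Apply Lemma 2.2 at each scale $2^{-j}$, for $0\leqslant j\leqslant J$, and let $K_t$ be the smallest of the resulting numbers. Each finite value is taken at most $D$ times. The rounds with $K_t=0$ contribute at most $2D$ in total. If $K_t=\infty$, then $\mathbb E[\delta_t]\leqslant\varepsilon$.

**A redundant round.** Suppose $1\leqslant K_t<\infty$. Let $I$ be the union of the sets given by Lemma 2.2(iii) with $k=K_t$, over the scales where it applies. Then $|I|\leqslant DK_t$. Condition on $Z_t$ and set $\theta=(64Z_t^2+6)/K_t$.

Take $b$ with $\ell_t(A_t)-\ell_t(b)>\varepsilon$. This difference lies in $(\eta,2\eta]$ for one of our scales $\eta$. Since $\frac14\eta\sqrt{\theta K_t}\geqslant2\eta Z_t$, Lemma 3.2(ii) gives
$$Z_t(\ell_t(A_t)-\ell_t(b))-\gamma_t(b)\leqslant Q_\theta+\gamma_t(A_t).$$
Including the remaining actions $b$, we obtain $\delta_t\leqslant\varepsilon Z_t+Q_\theta+\gamma_t(A_t)$.

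We have $\mathbb E[\theta]=134/K_t$ and $\mathbb E[\gamma_t(A_t)]\leqslant(t-1)/t^3$. Lemma 3.2(i) and (3) then give
$$\mathbb E[\delta_t]\leqslant\varepsilon+\frac{t-1}{t^3}+134D\rho+335\sqrt{\frac{D\log N(\rho)}{K_t}} .$$

**Conclusion.** Sum over $t$, using (1) and Lemma 2.1. For the last claim we may assume $\mathfrak d\leqslant T$. Take a dyadic $\varepsilon=\rho\in[1/T,2/T)$ and apply Lemma 1.3. ∎

### Binary losses

For binary losses, the eluder dimension moves under the square root.

**Theorem 3.3** (Regret for binary losses). *For a binary class, every exact oracle and every loss sequence, Algorithm 1 satisfies*
$$\mathcal R_T\leqslant2\mathfrak d+642\log N\,\sqrt{\mathfrak dT}.$$
*In particular, $\mathcal R_T=\mathcal O(\mathfrak d^{3/2}\sqrt T)$.*

We express $\mathbb E[\delta_t]$ as a surface measure and bound it by the divergence theorem, as Ball (1993) does for Gaussian surface area. The vector field comes from the next lemma. It shares each pair between its two endpoints, an idea familiar from one-inclusion graphs (Haussler et al., 1994).

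**Lemma 3.4** (Shared weights). *Let $\mathcal P\subseteq\{\pm1\}^n$ have at most $N$ elements, and let $K\geqslant1$. Write $D_{xy}=\{s:x_s\neq y_s\}$. There are vectors $v_x\in\mathbb R_+^n$, for $x\in\mathcal P$, with $\|v_x\|_2\leqslant\frac52\sqrt{\log(N)/K}$ and $\|v_x\|_\infty\leqslant1/K$, such that*
$$v_x(s)+v_y(s)\geqslant\frac1{8|D_{xy}|}\qquad\text{whenever }|D_{xy}|\geqslant K\text{ and }s\in D_{xy}.$$

*Proof of Lemma 3.4.* For $R>0$, let $\pi_x$ be the distribution on $\mathcal P$ with $\pi_x(c)\propto e^{-|D_{xc}|/R}$. Set $v_x^R(s)=\pi_x(c_s\neq x_s)/R$.

The normalising constant of $\pi_x$ is at least one. Hence $\|v^R_x\|_1=\mathbb E_{\pi_x}|D_{xc}|/R$ is at most the entropy of $\pi_x$, and so at most $\log N$. Since $\|v_x^R\|_\infty\leqslant1/R$, we get $\|v_x^R\|_2\leqslant\sqrt{\log(N)/R}$. Let $v_x$ be the sum of the $v_x^R$ over $R=2K,4K,8K,\dots$. The norm bounds follow by summing geometric series.

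If $|D_{xy}|\geqslant K$, choose $R$ in this list with $u=|D_{xy}|/R\in[1/2,1)$. Then $\pi_y\geqslant e^{-2u}\pi_x$. For $s\in D_{xy}$, the events $\{c_s\neq x_s\}$ and $\{c_s\neq y_s\}$ are complementary. Therefore
$$v_x^R(s)+v^R_y(s)\geqslant\frac{ue^{-2u}}{|D_{xy}|}\geqslant\frac{e^{-2}}{|D_{xy}|}\geqslant\frac1{8|D_{xy}|}.\qquad∎$$

*Proof of Theorem 3.3.* Apply Lemma 2.2 with $\varepsilon=1$. The rounds with $K_t\in\{0,\infty\}$ contribute at most $2\mathfrak d$. By (1) and Lemma 2.1, it suffices to show that
$$\mathbb E[\delta_t]\leqslant321\log(N)/\sqrt K\qquad\text{when }1\leqslant K=K_t<\infty.\tag{4}$$

Identify each action with its vector of losses $x\in\{\pm1\}^t$, and let $D_{xy}=\{s<t:x_s\neq y_s\}$. Call an unordered pair *split* if $x_t\neq y_t$. Split pairs satisfy $|D_{xy}|\geqslant K$. In particular, each vector is determined by its first $t-1$ coordinates.

**Regret as a surface measure.** Let $C_x$ be the cone of $z\in(0,\infty)^t$ at which $x$ minimises $\langle z,\cdot\rangle$. Let $\mu_{xy}$ be the $(t-1)$-dimensional surface measure on $C_x\cap C_y$, multiplied by $p(z)/\|x-y\|_2$, where $p(z)=e^{-\sum_sz_s}$. No three vertices of a cube are collinear, so triple ties have codimension at least two and can be ignored.

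Fix the past weights and increase the weight of $\ell_t$ from zero. Almost surely the initial leader is unique. By concavity, the last coordinate of the leader changes at most once, from $+1$ to $-1$, at some weight $\tau\in(0,\infty]$. Hence $\delta_t=2(Z_t-\tau)_+$ and $\mathbb E[\delta_t]=2\mathbb E[e^{-\tau}]$.

For a split pair, projection onto the first $t-1$ coordinates multiplies surface measure by $2/\|x-y\|_2$. So, for any event $B$ depending on these coordinates,
$$\mu_{xy}(B)=\tfrac12\mathbb E\big[e^{-\tau}\mathbb 1_B\,\mathbb 1\{\text{the change is between }x\text{ and }y\}\big].\tag{5}$$
It follows that $\mathbb E[\delta_t]=4\sum_{\text{split}}\mu_{xy}(\mathbb R^t)$.

**Divergence theorem.** Apply Lemma 3.4 to the first $t-1$ coordinates. On $C_x$, consider the field with components $p(z)z_sx_sv_x(s)$ for $s<t$, and last component zero. Its divergence is $p(z)\sum_{s<t}(1-z_s)x_sv_x(s)$. It decays exponentially and has no flux through the boundary of the orthant. The outward normal to $C_x$ on $C_x\cap C_y$ is $(x-y)/\|x-y\|_2$. Summing the divergence theorem over the cones and using (2), we obtain
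$$2\sum_{\{x,y\}}\int\sum_{s\in D_{xy}}z_s\big(v_x(s)+v_y(s)\big)\,d\mu_{xy}\leqslant\mathbb E\Big[\max_x\sum_{s<t}(1-Z_s)x_sv_x(s)\Big]\leqslant\frac{5\log N}{\sqrt K}.$$

**Conclusion.** All integrands are nonnegative. For a split pair, the integrand is at least $1/32$ outside the event
$$B_{xy}=\Big\{\sum_{s\in D_{xy}}z_s<|D_{xy}|/4\Big\}.$$
Chernoff's bound and (5) give $\mu_{xy}(B_{xy})\leqslant\frac12(e^{3/4}/4)^{K}\leqslant\frac12e^{-K/2}$. There are at most $N^2/4$ split pairs, so
$$\mathbb E[\delta_t]\leqslant\frac{320\log N}{\sqrt K}+\frac{N^2}2e^{-K/2}.$$
If $K\geqslant8\log N$, the last term is at most $e^{-K/4}/2\leqslant1/(2\sqrt K)$, and (4) follows since $N\geqslant2$. Otherwise, (4) follows from $\mathbb E[\delta_t]\leqslant2$. The last claim of the theorem uses $N\leqslant2^{\mathfrak d}$. ∎

### Examples

**Parities.** Consider the losses $\ell(a)=\pm(-1)^{\langle a,x\rangle}$ with $a,x\in\mathbb F_2^n$. The number of actions and the rank over $\mathbb R$ are both $2^n$, so bounds based on counting or on rank are exponential in $n$. Independence in the sense of Definition 1.2 is linear independence over $\mathbb F_2$. Thus $\mathfrak d=n$, and Theorem 3.3 gives $\mathcal O(n^{3/2}\sqrt T)$.

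**Nonconvex losses with changing links.** Let $\ell_t(a)=\varphi_t(\langle a,x_t\rangle)$, with $a$ and $x_t$ in the unit ball of $\mathbb R^r$. The adversary may choose any links $\varphi_t\colon[-1,1]\to[-1,1]$ satisfying
$$|u-u'|/\kappa\leqslant|\varphi_t(u)-\varphi_t(u')|\leqslant|u-u'|.$$
We follow the determinant argument of Russo and Van Roy (2013). Along an $\varepsilon$-independent sequence of length $n$, set $V_t=(\kappa\varepsilon/2)^2I+\sum_{s<t}x_sx_s^\top$. The difference $w$ of the $t$-th witnesses satisfies $w^\top V_tw\leqslant2\kappa^2\varepsilon^2$ and $|\langle w,x_t\rangle|>\varepsilon$, so $x_t^\top V_t^{-1}x_t\geqslant1/(2\kappa^2)$. Comparing determinants gives
$$\Big(1+\frac1{2\kappa^2}\Big)^n\leqslant\Big(1+\frac{4n}{r\kappa^2\varepsilon^2}\Big)^r .$$
Hence $\mathfrak d(\varepsilon)=\mathcal O(r\kappa^2\log(2/\varepsilon))$ for $\varepsilon\leqslant1$. Since $N(\rho)\leqslant(3/\rho)^r$, Theorem 3.1 gives $\widetilde{\mathcal O}(\kappa^2r^{3/2}\sqrt T)$, without knowledge of $r$, $\kappa$ or the parametrisation.

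## 4 Can the rates be improved? Two lower bounds

Write $\mathcal R^\star_T$ for the worst-case regret of Algorithm 1 over loss sequences.

**Theorem 4.1** (Lower bounds). *The following statements hold for every exact oracle.*

*(i) For every symmetric binary class with $1\leqslant\mathfrak d<\infty$,*
$$\liminf_{T\to\infty}\mathcal R^\star_T/\sqrt T\geqslant\sqrt{\mathfrak d}/12 .$$

*(ii) For all powers of two $2\leqslant n\leqslant d$, there is a symmetric binary class with $\mathfrak d\leqslant135\,d\log_2^2d$ and $N\leqslant d^32^n$, on which*
$$\liminf_{T\to\infty}\mathcal R^\star_T/\sqrt T\geqslant n\sqrt d/1600 .$$

By (i) and Theorem 3.3, the eluder dimension determines the coefficient of $\sqrt T$ up to a polynomial on *each* symmetric binary class. By (ii) with $n\geqslant\log_2d$, Theorem 3.3 is tight in both parameters up to a factor $\log d$. Taking $n=d$ shows that the worst regret over classes of dimension at most $\mathfrak d$ is $\Omega(\mathfrak d^{3/2}\sqrt T/\log^3\mathfrak d)$ for large $T$. The exponent in Theorem 3.1 is therefore optimal as well.

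### A common adversary

Fix a class and $M$ of its losses, counted up to sign. Let $m\to\infty$ and $R=\lceil m^{4/5}\rceil$. Asymptotic notation in this section may hide constants depending on the class.

A *phase* uses some losses called *pins*, which all equal $-1$ exactly on a set of actions $\mathcal B$. It also uses a *probe* $f$, which takes both values on $\mathcal B$. The phase plays each pin $R$ times, then the pair $(f,-f)$ $m$ times, then the opposite of each pin $R$ times.

The adversary plays $F$ phases. It finishes by playing each of the $M$ losses $R$ times, with the sign that makes it $-1$ on one fixed action. The total length is $T=(2+o(1))Fm$. Consecutive values of $m$ give lengths differing by $\mathcal O(1)$, so padding reaches every horizon at constant cost.

At the first round $t$ of a pair, define
$$\Lambda_t=\min_{a\in\mathcal B,\,f(a)=-1}\gamma_t(a)-\min_{a\in\mathcal B,\,f(a)=1}\gamma_t(a).$$

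**Lemma 4.2** (Near-ties cause regret). *We have $\mathcal R_T\geqslant\sum_t\mathbb P(0<\Lambda_t\leqslant1)-o(\sqrt m)$, where the sum is over the first rounds of pairs.*

*Proof of Lemma 4.2.* At such a round, $\sum_{s<t}Z_s\ell_s$ equals $R$ times the sum of the pins, plus a combination of the $M$ losses. The coefficients of this combination are centred, with variance at most $T$. By Chebyshev's inequality, their absolute values sum to less than $R$ with probability $1-\mathcal O(m^{-3/5})$. On this event $A_t\in\mathcal B$, since violating a pin costs $2R$.

If also $0<\Lambda_t\leqslant1$, then $f(A_t)=1$ and some action with $f=-1$ has gap at most one. Thus $\delta_t\geqslant(2Z_t-1)_+$, a variable which is independent of the past and has mean $2e^{-1/2}\geqslant1$. The exceptional events cost $\mathcal O(m^{2/5})$ in total, and $\delta_t\geqslant0$ at all other rounds.

After the last block, each of the $M$ signed losses has a net weight $Y_i$ with mean $R$ and variance at most $T$. Hence $\Psi_T(\mathbf 1)=-MR$, while
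$$\mathbb E[\Psi_T(Z)]\geqslant-\sum_i\mathbb E|Y_i|\geqslant-M\sqrt{R^2+T}=-MR-\mathcal O(m^{1/5}).$$
Lemma 2.1 concludes the proof. ∎

Each pair adds a standard Laplace variable to the net weight of the probe. The density $g_u$ of a sum of $u\geqslant3$ such variables satisfies
$$g_u(y)\geqslant\frac1{8\sqrt u}\qquad\text{for }|y|\leqslant\sqrt u.\tag{6}$$
Indeed, Fourier inversion and $\cos x\geqslant1-x^2/2$ give
$$g_u(y)=\frac1\pi\int_0^\infty\frac{\cos(y\omega)}{(1+\omega^2)^u}\,d\omega\geqslant g_u(0)\Big(1-\frac{y^2}{2(2u-3)}\Big),$$
and $g_u(0)\geqslant\frac1\pi\int_0^\infty e^{-u\omega^2}d\omega=1/(2\sqrt{\pi u})$.

*Proof of Theorem 4.1(i).* Let $f_1,\dots,f_{\mathfrak d}$ be an independent sequence. Phase $j$ has probe $f_j$. Its pins are $f_1,\dots,f_{j-1}$, signed to equal $-1$ on the two witnesses of $f_j$.

Actions in $\mathcal B$ then agree on every loss played so far, except $\pm f_j$. After $u$ pairs we thus have $\Lambda_t=-2Y$, where $Y$ has density $g_u$. By (6), $\mathbb P(0<\Lambda_t\leqslant1)\geqslant1/(16\sqrt u)$ for $u\geqslant3$. Lemma 4.2 gives $\mathcal R_T\geqslant(1-o(1))\mathfrak d\sqrt m/8$, and we conclude with $T\sim2\mathfrak dm$. ∎

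### A class with many near-ties

Let $F=dn^2$ and $q=\log_2F$, so that $3\leqslant q\leqslant3\log_2d$. An action is a pair $(j,v)$, with *region* $j\in[F]$ and $v\in\{\pm1\}^n$. We set $v_i=1$ for $n<i\leqslant d$. Up to sign, the losses are the $q$ binary digits of $j-1$, coded as $\pm1$, and the functions
$$f_k(j,v)=\begin{cases}v_1v_2\cdots v_n&\text{if }j=k,\\ \sigma_{kj}\,v_{c_{kj}}&\text{if }j\neq k,\end{cases}\qquad k\in[F],$$
where $\sigma_{kj}\in\{\pm1\}$ and $c_{kj}\in[d]$. Clearly $N\leqslant d^32^n$. Call a region $j$ *light* if at most $4n^3$ indices $k\neq j$ satisfy $c_{kj}\leqslant n$.

**Lemma 4.3** (Small eluder dimension). *For some choice of $\sigma$ and $c$, at least half of the regions are light and $\mathfrak d\leqslant15dq^2$.*

*Proof of Lemma 4.3.* Draw all $\sigma_{kj}$ and $c_{kj}$ independently and uniformly. Two applications of Markov's inequality show that at least half of the regions are light with probability at least $1/2$. Let $h=8dq$. In what follows, $S\subseteq[F]$ ranges over the sets of size $h$.

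**Pairs within a region.** Say that $S$ *misses* the cell $(j,i)\in[F]\times[n]$ if no $k\in S\setminus\{j\}$ has $c_{kj}=i$. A fixed $S$ misses $h$ given cells with probability at most $e^{-h(h-1)/d}\leqslant e^{-7qh}$. There are at most $F^h(Fn)^h\leqslant2^{3qh}$ choices of $S$ and of the cells. So, with probability at least $7/8$, every $S$ misses fewer than $h$ cells.

**Pairs across regions.** Join two distinct regions if they contain actions that agree on every $f_k$ with $k\in S$. Fix $S$, a forest with $2q$ edges, and a pair of actions for each edge. Condition on $c$. Agreement on $f_k$ along an edge $\{j,j'\}$ not containing $k$ prescribes the product $\sigma_{kj}\sigma_{kj'}$. On a forest these products are independent and uniform, so all agreements hold with probability at most $2^{-2q(h-2)}$.

There are at most $2^{qh+4q(q+n)}$ choices, and $h\geqslant4(q+n+2)$. So, with probability at least $7/8$, no $S$ yields a graph containing such a forest. Each of these graphs then has at most $\binom{2q}2\leqslant2q^2$ edges.

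**Counting.** Fix $\sigma$ and $c$ with all three properties, and take an independent sequence. Delete the digits, of which there are at most $q$. What remains is an independent sequence of distinct $f_k$, up to sign. If it has more than $h$ terms, let $S$ index the first $h$.

Consider a later term $f_k$ whose witnesses lie in the same region $j$. If $k\neq j$, charge it to the cell $(j,c_{kj})$. If $k=j$, charge it to any cell $(j,i)$ such that the witnesses differ in coordinate $i$. The charged cell is missed by $S$, and each cell is charged at most once in each way. There are thus at most $2h$ such terms.

The witnesses of any other later term lie along an edge of the graph. For a fixed edge, the pairs $(v,v')$ that agree on the preceding losses form an affine subspace of $\mathbb F_2^{2n}$. Each term using that edge strictly shrinks this subspace, which can happen at most $2n+1$ times. Altogether,
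$$\mathfrak d\leqslant q+3h+2q^2(2n+1)\leqslant15dq^2.\qquad∎$$

*Proof of Theorem 4.1(ii).* Use the class of Lemma 4.3. In phase $j$, the signed digits pin region $j$ and the probe is $f_j$. After $u$ pairs, the weighted loss on this region equals, up to a constant,
$$\sum_{i=1}^n\Phi_iv_i+Y\,v_1\cdots v_n .$$
Here $Y$ has density $g_u$. Each $\Phi_i$ is a sum of $mk_i$ Laplace variables, where $k_i=|\{k<j:c_{kj}=i\}|$. These $n+1$ variables are independent.

The cheapest way to change the parity of a minimiser of $\sum_i\Phi_iv_i$ is to flip its weakest coordinate. Hence $\Lambda_t=-2Y\pm2\Phi_{\min}$, where $\Phi_{\min}=\min_i|\Phi_i|$ and the sign depends only on the $\Phi_i$.

Suppose that $j$ is light. If some $k_i$ vanishes, then $\Phi_{\min}=0$. Otherwise, (6) gives $\mathbb P(|\Phi_i|\leqslant\sqrt m/2)\geqslant1/(8\sqrt{k_i})$. Since $\sum_ik_i\leqslant4n^3$, convexity gives $\sum_ik_i^{-1/2}\geqslant1/2$. In both cases,
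$$\mathbb P(\Phi_{\min}\leqslant\sqrt m/2)\geqslant1-e^{-1/16}\geqslant1/17 .$$

For $m/2\leqslant u<m$ and large $m$, applying (6) to $Y$ now gives $\mathbb P(0<\Lambda_t\leqslant1)\geqslant1/(272\sqrt m)$. Summing over these pairs and over the light regions, Lemma 4.2 yields $\mathcal R_T\geqslant(1-o(1))F\sqrt m/1088$. We conclude with $T\sim2Fm$ and $F=dn^2$. ∎

## 5 Which classes can be learnt by reweighting the past?

Call a reweighting rule *uniformly consistent* on $(\mathcal A,\mathcal L)$ if its regret is at most $o(T)$, uniformly over loss sequences, nonempty action sets $\mathcal A'\subseteq\mathcal A$ and oracles for $\mathcal A'$.

**Theorem 5.1** (Characterisation). *For a symmetric class, the following are equivalent:*

*(i) Algorithm 1 is uniformly consistent;*

*(ii) some reweighting rule is uniformly consistent;*

*(iii) $\mathfrak d(\varepsilon)<\infty$ for every $\varepsilon>0$;*

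*(iv) $N(\rho)<\infty$ for every $\rho>0$.*

The necessity argument is a real-valued counterpart of the dichotomy between stars and thresholds in Li et al. (2022).

*Proof of Theorem 5.1.* Lemma 1.3 shows that (iii) and (iv) are equivalent, and (i) clearly implies (ii).

**Sufficiency.** Assume (iii). Restricting the action set cannot increase the eluder dimension. Theorem 3.1 with $\rho=\varepsilon/(D+1)$ and Lemma 1.3 therefore give $\mathcal R_T\leqslant135\varepsilon T+\mathcal O(\sqrt T)$, uniformly. Since $\varepsilon$ can be arbitrarily small, (i) follows.

**Extracting a triangular sequence.** Assume that (iv) fails, so that there is an infinite $\rho$-separated sequence of actions. View these actions as points of the compact product space $[-1,1]^{\mathcal L}$, and let $g$ be a cluster point. Note that $g(-\ell)=-g(\ell)$. All the actions but at most one are at uniform distance at least $\rho/2$ from $g$.

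Write $u(s,t)=\ell_s(b_t)-g(\ell_s)$. We can inductively choose an action $b_t$, and then by symmetry a loss $\ell_t$, such that
$$|u(s,t)|\leqslant2^{-t}\quad\text{for }s<t,\qquad u(t,t)\geqslant\rho/3 .$$
By diagonal extraction, we may assume that $u(s,t)\to\beta_t$ as $s\to\infty$ for each $t$, and that $\beta_t\to\beta$. Passing to a further subsequence gives $|u(s,t)-\beta|\leqslant2^{-t}$ for all $s>t$.

If $\beta<0$, replace $(\ell_t,b_t)$ by $(-\ell_{2t},b_{2t-1})$. The entries with $s\geqslant t$ are then close to $-\beta>0$, and the others remain close to zero. In either case, there is $c>0$ such that, for every $\eta>0$, a tail of the sequence satisfies
$$|u(s,t)|\leqslant\eta\ \ (s<t),\qquad u(t,t)\geqslant c,\qquad u(s,t)\geqslant-\eta\ \ (s>t).$$

**Linear regret.** Fix $T$, take $\eta\leqslant\min\{c,T^{-3}\}/2$ and reindex the tail from one. Let $\mathcal A'=\{b_1,\dots,b_{T+1}\}$, and play $\ell_1,\dots,\ell_T$. At round $t$, the action $b_t$ minimises every past loss on $\mathcal A'$ up to $2\eta$. The oracle may therefore return $b_t$, whatever the weights. The regret against $b_{T+1}$ is at least $cT/2$, so (ii) fails. ∎

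**Remark 5.2** (Infinite games). *Sufficiency does not use symmetry. Condition (iv) is the conditional compactness of Wald (1950), which holds for every continuous game on compact metric spaces. Algorithm 1 is thus Hannan consistent in all such games, with no convexity assumption and no discretisation.*

## Conclusion

We have characterised the symmetric classes on which reweighting the past is uniformly consistent, and shown that uniform Dirichlet weights succeed on all of them. Their worst-case regret over classes of eluder dimension $\mathfrak d$ is $\mathfrak d^{3/2}\sqrt T$ for large $T$, up to logarithmic factors. These rates describe a rule that uses one oracle call per round and no knowledge of the class. A learner able to enumerate the actions can achieve $\mathcal O(\sqrt{T\log N})$. For real-valued losses, we leave open the exact dependence on $\mathfrak d$ when $\log N(\rho)$ is much smaller than $\mathfrak d$.

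> **Take-home message:** bootstrapping an empirical risk minimiser makes it robust to adversaries, at a price polynomial in the eluder dimension.
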